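# The Optimal Constant in the Good-Turing Bound on the Missing Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester and Schapire showed that, with probability at least $1-\delta$, the missing mass of a sample of size $m$ exceeds its Good-Turing estimate by at most $(2\sqrt2+\sqrt3)\sqrt{\ln(3/\delta)/m}$. We prove the bound $\sqrt{2K\ln(1/\delta)/m}$, where $K=0.6080\ldots$, for every distribution, sample size and confidence level. This lowers the constant from $4.56\ldots$ to $1.1027\ldots$, and no smaller constant is possible. We also determine the worst-case exponential rate for an error of any fixed size. That rate gives a valid bound at every sample size with a prefactor of $\sqrt2$, which is again best possible. Both results follow from an exact identity relating the unseen words to the words seen once.

## 1 INTRODUCTION

However much text a language model has read, it must hold some probability in reserve for words it has never met. The Good-Turing rule sets this reserve equal to the fraction of the sample made up of words that occur once. A reserve that is too small is costly, so one wants a guarantee against underestimation that holds whatever the source of the text. McAllester and Schapire (2000, 2002) gave the first such guarantee. In this paper we find the best guarantee of that form.

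Their proof bounds the fluctuations of the estimate and of the missing mass separately and adds the two bounds. An optimal result has to treat the difference as a single random variable. There are two obstacles. First, the contribution of a word to the difference is not monotone in its count, so the negative dependence of the counts does not apply directly. Second, a Poisson sample size makes the counts independent, but the usual return to a fixed sample size multiplies the failure probability by about $\sqrt{2\pi m}$. We avoid both obstacles by finding a product over the unseen words and the singletons whose expectation, at a fixed sample size, can be computed exactly.

The second section gives definitions and reviews earlier work. The third section proves the bound with the optimal constant. The fourth section treats errors of a fixed size, for which we find the exact exponent and the best prefactor. A final section discusses the scope of the results. One elementary inequality is left to an appendix.

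## 2 THE GOOD-TURING ESTIMATE OF THE MISSING MASS

Let $P$ be a distribution on a countable vocabulary $V$, giving probability $P_w$ to the word $w$. Let $S$ consist of $m$ independent draws from $P$. Write $c(w)$ for the number of occurrences of $w$ in $S$, and $S_k$ for the set of words with $c(w)=k$. The missing mass and its Good-Turing estimate (Good 1953) are

$$M_0\equiv\sum_{w\in S_0}P_w,\qquad G_0\equiv\frac{|S_1|}{m}.$$

Theorem 1 of (McAllester and Schapire 2002) states that, with probability at least $1-\delta$,

$$M_0\le G_0+(2\sqrt2+\sqrt3)\sqrt{\frac{\ln(3/\delta)}{m}}.\tag{1}$$

Much of the later work concerns $M_0$ alone. McAllester and Ortiz (2003) proved that $\Pr[M_0\ge \mathrm E[M_0]+\epsilon]\le e^{-m\epsilon^2}$, and Berend and Kontorovich (2013) simplified the proof and sharpened the opposite tail. Inserting this inequality into the proof of (1) gives

$$M_0\le G_0+(1+\sqrt2)\sqrt{\frac{\ln(2/\delta)}{m}}.\tag{2}$$

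Ben-Hamou, Boucheron and Ohannessian (2017) obtained bounds that adapt to the distribution, and they analyzed $G_0-M_0$ directly under Poisson sampling. Mourtada (2026) gave further distribution-dependent bounds on $M_0$. Feldman et al. (2026) proved sub-Gaussian bounds for the Good-Turing error restricted to a region, again by bounding the estimate and the mass separately.

Sharp constants have been available for the mean squared error. Let $q$ be the solution of $q=e^{-2q}$ and define

$$K\equiv q+q^2,\qquad\text{so that}\quad q=0.426302\ldots,\quad K=0.608036\ldots.$$

Following Rajaraman, Thangaraj and Suresh (2017), Acharya et al. (2018) showed that the worst-case mean squared error of $G_0$ is $(K+o(1))/m$. Painsky (2022) gave further guarantees based on squared error, and Yi and You (2026) proved that no estimator has a smaller leading constant. A second moment, however, gives only a polynomial dependence on $1/\delta$. Gaussian behavior of the error is known in the limit, from the normal laws of Esty (1983) and Zhang and Zhang (2009) and the moderate deviation results of Gao (2013). We show that the Gaussian exponent with variance $K/m$ holds for all sample sizes and all deviations, with no correction term.

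## 3 A SHARP ANALYSIS OF $G_0$

Our main result is the following.

**Theorem 1** *For every distribution $P$, every $m\ge1$ and every $\epsilon>0$,*

$$\Pr[M_0-G_0\ge\epsilon]\le\exp\left(-\frac{m\epsilon^2}{2K}\right).$$

*Hence for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$M_0\le G_0+\sqrt{\frac{2K\ln(1/\delta)}{m}}.\tag{3}$$

*The constant is optimal. If $0<C<\sqrt{2K}$ and $C'\ge1$, the statement becomes false when the last term of (3) is replaced by $C\sqrt{\ln(C'/\delta)/m}$.*

At $\delta=0.05$ the margins in (1), (2) and (3) are about $9.23/\sqrt m$, $4.64/\sqrt m$ and $1.91/\sqrt m$.

Optimality is the easy part. It follows from a known limit law (Esty 1983; see also Zhang and Zhang 2009).

**Theorem 2 (Esty)** *Let $P$ vary with $m$ so that $\mathrm E|S_1|/m\to c_1\in(0,1)$ and $\mathrm E|S_2|/m\to c_2$. Then $\sqrt m\,(M_0-G_0)$ converges in distribution to a normal variable with mean $0$ and variance $c_1-c_1^2+2c_2$.*

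For the uniform distribution on $\lceil m/(2q)\rceil$ words we have $c_1=q$ and $c_2=q^2$, so the variance is $K$. The probability that $M_0-G_0$ exceeds $C\sqrt{\ln(C'/\delta)/m}$ therefore tends to the standard normal tail at $C\sqrt{\ln(C'/\delta)/K}$. As $\delta\to0$ this tail is $\delta^{C^2/(2K)+o(1)}$, which exceeds $\delta$ when $C^2<2K$.

The upper bound rests on two lemmas, proved at the end of the section.

**Lemma 3** *For $m\ge3$ and $0<\lambda\le1$ we have $\mathrm E\left[e^{\lambda m(M_0-G_0)}\right]\le e^{Km\lambda^2/2}$.*

**Lemma 4** *For $m\ge3$ we have $\mathrm E\left[e^{\frac32 m(M_0-G_0)}\right]\le e^{0.605m}$.*

To deduce Theorem 1 we may assume $\epsilon<1$. Suppose first that $m\ge3$. If $\epsilon\le K$, apply Markov's inequality and Lemma 3 with $\lambda=\epsilon/K$. If $\epsilon>K$, Lemma 4 bounds the probability by $\exp(-m(\frac32\epsilon-0.605))$. This suffices, because $\frac32\epsilon-0.605-\epsilon^2/(2K)$ is concave in $\epsilon$ and positive at both $\epsilon=K$ and $\epsilon=1$.

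If $m=1$ then $G_0=1$ and the event is empty. If $m=2$ the event requires that a word of probability at most $1-\epsilon$ be drawn twice, which has probability at most $1-\epsilon$. This case then follows from

$$-\ln(1-\epsilon)\ge\epsilon+\frac{\epsilon^2}2+\frac{\epsilon^3}3\ge\frac{11}6\epsilon^2\ge\frac{\epsilon^2}K.$$

When bounding exponential moments we may assume that $V$ is finite and every $P_w$ is positive. Indeed, merging all but the first $n$ words into one word leaves the bounded pair $(M_0,G_0)$ unchanged unless a merged word is drawn, and the probability of this tends to zero as $n\to\infty$.

We now come to the identity on which everything depends. Let $T$ be independent of the sample, with the gamma density $t^{m-1}e^{-t}/(m-1)!$. This is the law of the $m$th arrival in a Poisson process, a standard device in occupancy problems (Holst 1986).

**Lemma 5** *For each word fix numbers $b_w\in[0,1)$ and $\omega_w\ge0$, and define*

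$$R(t)\equiv\prod_{w\in S_0}\left(1+b_wP_wt+\omega_we^{P_wt}\right)\prod_{w\in S_1}(1-b_w),$$

$$Z(t)\equiv R(t)\left(1+\frac tm\sum_{w\in S_1}\frac{b_wP_w}{1-b_w}\right).$$

*Then*

$$\mathrm E[Z(T)]=\prod_{w\in V}(1+\omega_w)-\prod_{w\in V}\omega_w.$$

**Proof:** Writing $y=P_wt$, let

$$\phi_w(t,z)\equiv e^{y(z-1)}+b_wye^{-y}(1-z)+\omega_w,\qquad \Phi\equiv\prod_w\phi_w.$$

Let $[z^j]$ denote the coefficient of $z^j$. Then $[z^j]\phi_w$ is the Poisson probability $e^{-y}y^j/j!$ times a weight. The weight is $1+b_wy+\omega_we^y$ for $j=0$, it is $1-b_w$ for $j=1$, and it is $1$ for $j\ge2$. Comparing with the multinomial law of the counts, we get

$$[z^m]\Phi=\frac{e^{-t}t^m}{m!}\,\mathrm E[R(t)],\tag{4}$$

$$(1-b_w)P_wte^{-P_wt}\,[z^{m-1}]\prod_{w'\ne w}\phi_{w'}=\frac{e^{-t}t^m}{m!}\,\mathrm E\left[R(t)\mathbf 1\{c(w)=1\}\right].\tag{5}$$

Direct differentiation shows that $t\,\partial_t\phi_w=(z-1)(\partial_z\phi_w+b_wy^2e^{-y})$. By the product rule,

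$$t\,\partial_t\Phi=(z-1)\left(\partial_z\Phi+\sum_wb_w(P_wt)^2e^{-P_wt}\prod_{w'\ne w}\phi_{w'}\right).$$

Let $N(t)\equiv\sum_{j<m}[z^j]\Phi$. For any power series $F$, the coefficients of $z^0,\ldots,z^{m-1}$ in $(z-1)F$ sum to $-[z^{m-1}]F$. Therefore

$$-tN'(t)=m[z^m]\Phi+\sum_wb_w(P_wt)^2e^{-P_wt}\,[z^{m-1}]\prod_{w'\ne w}\phi_{w'}.$$

By (4) and (5) this says that

$$-N'(t)=\frac{t^{m-1}e^{-t}}{(m-1)!}\,\mathrm E[Z(t)].$$

Now integrate over $t>0$, using $N(0)=\prod_w(1+\omega_w)$ and $N(\infty)=\prod_w\omega_w$. □

To use the identity we must average out $T$. Put $\tau\equiv T/m$, so that $\mathrm E[\tau]=1$ and $\mathrm E[\tau^2]=1+1/m$. For $v\ge0$ define the nonnegative increasing function

$$L(v)\equiv\mathrm E[\ln(1+v\tau)].$$

**Lemma 6** *For $v\ge0$,*

$$e^{L(v)}\ge1+v-\frac{v^2}{2m}\qquad\text{and}\qquad L\left(v(1+v/2)^{1/m}\right)\ge\ln(1+v).$$

**Proof:** Let $\theta=m/(m+1)$. By the Cauchy-Schwarz inequality,

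$$L'(v)=\mathrm E\left[\frac{\tau}{1+v\tau}\right]\ge\frac{(\mathrm E[\tau])^2}{\mathrm E[\tau(1+v\tau)]}=\frac1{1+v/\theta}.$$

Hence $e^{L(v)}\ge(1+v/\theta)^\theta$. The right side has value $1$ and slope $1$ at zero, and its second derivative is at least $-1/m$. This gives the first claim. The second follows from the same lower bound on $e^L$, since by concavity

$$v(1+v/2)^{1/m}\ge\int_0^v(1+s)^{1/m}\,ds=\theta\left((1+v)^{1/\theta}-1\right).\qquad\Box$$

The next lemma reduces the problem to two conditions on a single word.

**Lemma 7** *Let $\lambda,r>0$, and write $x_w=mP_w$ and $y_w=rx_w$. Suppose that for every word the numbers $b_w\in[0,1)$ and $\omega_w\ge0$ satisfy*

$$\ln(1-b_w)+P_w\,L\left(\frac{rb_w}{1-b_w}\right)\ge-\lambda,\tag{6}$$

$$e^{L(b_wy_w)}+\omega_we^{y_w}\ge e^{\lambda x_w}.\tag{7}$$

*Then*

$$\mathrm E\left[e^{\lambda m(M_0-G_0)}\right]\le e^{m(r-1-\ln r)}\prod_w(1+\omega_w).$$

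**Proof:** Fix the sample and let $\mathrm E_T$ denote expectation over $T$. A change of scale followed by Jensen's inequality gives

$$\mathrm E_T[Z(T)]=\mathrm E_T\left[Z(rT)\,r^me^{-(r-1)T}\right]\ge e^{-m(r-1-\ln r)}\exp\left(\mathrm E_T[\ln Z(rT)]\right).$$

We bound the terms of $\mathrm E_T[\ln Z(rT)]$ separately. The function $(\alpha,\beta)\mapsto\ln(e^\alpha+\omega_we^\beta)$ is convex. So by (7), a word of $S_0$ contributes

$$\mathrm E_T\left[\ln(1+b_wy_w\tau+\omega_we^{y_w\tau})\right]\ge\ln\left(e^{L(b_wy_w)}+\omega_we^{y_w}\right)\ge\lambda x_w.$$

Since the logarithm is concave and $\sum_{w\in S_1}P_w\le1$,

$$\ln\left(1+\sum_{w\in S_1}P_w\frac{rb_w\tau}{1-b_w}\right)\ge\sum_{w\in S_1}P_w\ln\left(1+\frac{rb_w\tau}{1-b_w}\right).$$

By (6), the factors involving $S_1$ therefore contribute at least $-\lambda|S_1|$ in total. Thus $\mathrm E_T[\ln Z(rT)]\ge\lambda m(M_0-G_0)$. Averaging over the sample and applying Lemma 5 completes the proof. □

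The constant $K$ enters through the following inequality.

**Lemma 8** *Let $0<\lambda\le1$, $r=1+q\lambda$, $b=1-e^{-\lambda}$ and $H=K\lambda^2/2-(r-1-\ln r)$. Then $H>0$, and for all $x>0$,*

$$e^{\lambda x}\le1+brx+Hxe^{rx}.$$

**Proof:** See the appendix. □

As $\lambda\to0$ this becomes $q^2+(1+x-2q)e^{-x}\le K$. Yi and You (2026) use that inequality to bound the squared error under Poisson sampling, after subtracting $q$ times the fluctuation of the sample size. The choice $r=1+q\lambda$ is the exponential counterpart of their correction.

**Proof of Lemma 3:** Take $r$, $b$ and $H$ as in Lemma 8, and set

$$b_w=1-e^{-\lambda(1+P_w)},\qquad\omega_w=Hx_w.$$

Then $\prod_w(1+\omega_w)\le e^{mH}$, so Lemma 7 gives the result once (6) and (7) are checked. Let $\gamma=e^\lambda-1$, and note that $\gamma\le(e-1)\lambda<2$.

Since $m\ge3$ we have $(1+\gamma/2)^{1/m}\le1+\gamma/6\le r$. Also $b_w/(1-b_w)\ge\gamma$. Lemma 6 then gives

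$$L\left(\frac{rb_w}{1-b_w}\right)\ge\ln(1+\gamma)=\lambda,$$

and (6) follows.

For (7), put $s=1-e^{-\lambda P_w}$, so that $b_w=b(1+s/\gamma)$. As a function of $\xi=\lambda P_w\in[0,1]$, the quantity $s+s^2/2=\frac32-2e^{-\xi}+\frac12e^{-2\xi}$ is concave. It vanishes at $\xi=0$ and exceeds $0.8$ at $\xi=1$, so it is at least $0.8\lambda P_w$. Using $\binom m2\ge m$ and $\gamma<2$, we get

$$\left(\frac{b_w}b\right)^m\ge1+m\left(\frac s\gamma+\frac{s^2}{\gamma^2}\right)\ge1+\frac m\gamma\left(s+\frac{s^2}2\right)\ge1+\frac{0.8\lambda x_w}{\gamma}\ge1+\frac{by_w}2.$$

The last step holds because

$$\frac{rb\gamma}2=r(\cosh\lambda-1)\le(1+q)(\cosh1-1)\lambda<0.8\lambda.$$

Thus $b_wy_w\ge by_w(1+by_w/2)^{1/m}$, and Lemma 6 gives $e^{L(b_wy_w)}\ge1+by_w$. Condition (7) now follows from Lemma 8. □

**Proof of Lemma 4:** Apply Lemma 7 with $\lambda=r=3/2$, $b_w=0.77$ and $\omega_w=e^{0.34y_w}-1$. Condition (6) holds because $\ln0.23>-3/2$ and $L\ge0$. Since $m\ge3$, Lemma 6 gives $e^{L(0.77y)}\ge1+0.77y-0.1y^2$. So (7) reduces to

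$$e^{1.34y}-2e^y+1+0.77y-0.1y^2\ge0\qquad(y\ge0).$$

The Taylor coefficients of the left side are positive from degree three onward. Using also $y^3\ge2y^2-y$, we see that the left side is at least

$$y\left(0.11-0.2022y+0.067y^2+0.05y^3\right)\ge y\left(0.11-0.2522y+0.167y^2\right).$$

The last quadratic has negative discriminant, so (7) holds. The exponent given by Lemma 7 is $m(\frac12-\ln\frac32+0.51)<0.605m$. □

## 4 THE WORST-CASE EXPONENT

Theorem 1 gives the best exponent that is quadratic in $\epsilon$. We now find the best exponent of any form, together with a version that takes the value of $G_0$ into account. For $\lambda,\mu\ge0$ and $r>0$ define

$$\psi(\lambda,\mu,r)\equiv\sup_{x>0}\frac1x\ln\left(e^{rx}+e^{\lambda x}-1-(1-e^{-\mu})rx\right),$$

$$\Lambda(\lambda,\mu)\equiv\inf_{r>0}\left(\psi(\lambda,\mu,r)-1-\ln r\right).$$

We have $r\le\psi\le r+\lambda$. The lower bound comes from letting $x\to\infty$, and the upper bound from $e^{rx}+e^{\lambda x}-1\le e^{(r+\lambda)x}$. Let

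$$I(\epsilon)\equiv\sup_{\lambda\ge0}\left(\lambda\epsilon-\Lambda(\lambda,\lambda)\right),\qquad J(g,u)\equiv\sup_{\lambda,\mu\ge0}\left(\lambda u-\mu g-\Lambda(\lambda,\mu)\right).$$

**Theorem 9** *For every distribution $P$, every $m\ge1$ and all $\epsilon,g,u\in(0,1)$,*

$$\Pr[M_0-G_0\ge\epsilon]\le\sqrt2\,e^{-mI(\epsilon)},\tag{8}$$

$$\Pr[G_0\le g,\ M_0\ge u]\le\sqrt2\,e^{-mJ(g,u)}.\tag{9}$$

*Both exponents are exact: as $m\to\infty$, the suprema over $P$ of the two probabilities are $e^{-mI(\epsilon)+o(m)}$ and $e^{-mJ(g,u)+o(m)}$. In neither inequality can $\sqrt2$ be replaced by a smaller absolute constant.*

Inequalities (8) and (9) follow from Markov's inequality and the next lemma.

**Lemma 10** *For all $m\ge1$ and $\lambda,\mu\ge0$ we have $\mathrm E\left[e^{m(\lambda M_0-\mu G_0)}\right]\le\sqrt2\,e^{m\Lambda(\lambda,\mu)}$.*

**Proof:** Fix $r>0$ and write $\psi=\psi(\lambda,\mu,r)$. In Lemma 5 take $b_w=b=1-e^{-\mu}$ and $\omega_w=e^{(\psi-r)mP_w}-1$. Let

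$$F(t)\equiv\prod_{w\in S_0}\left(1+bP_wt+\omega_we^{P_wt}\right).$$

Since $Z\ge R$, the lemma gives $\mathrm E[e^{-\mu mG_0}F(T)]\le e^{m(\psi-r)}$. The definition of $\psi$ gives $F(rm)\ge e^{\lambda mM_0}$. As $r$ is arbitrary, it is enough to prove, for each fixed sample, that

$$\mathrm E_T[F(T)]\ge2^{-1/2}e^{-m(r-1-\ln r)}F(rm).\tag{10}$$

Expanding the product writes $F$ as a nonnegative combination of the functions

$$f(t)=e^{P(U)t}\prod_{w\in S_0\setminus U}(1+bP_wt),\qquad U\subseteq S_0.$$

Inequality (10) is linear in $F$, so we need only prove it for one such $f$. Let $h(t)=t^me^{-t}f(t)$. Then $th'(t)/h(t)=m-\Delta(t)$, where

$$\Delta(t)=\bigl(1-P(U)-bP(S_0\setminus U)\bigr)t+\sum_{w\in S_0\setminus U}\frac{(bP_wt)^2}{1+bP_wt}.$$

The coefficient of $t$ is at least $1-M_0>0$. So $\Delta$ increases from $0$ to $\infty$, and $h$ is maximized at the point $t_0$ where $\Delta(t_0)=m$. Moreover $\Delta(t)/t^2$ is decreasing. Hence $\Delta(st_0)\le ms^2$ for $s\ge1$, and $\Delta(st_0)\ge ms^2$ for $s\le1$. Integrating from $t_0$ in either direction gives

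$$h(st_0)\ge h(t_0)\,s^me^{-m(s^2-1)/2}\qquad(s>0).$$

Write $\sigma(n)=\Gamma(n+1)(e/n)^n$. Then

$$\mathrm E_T[f(T)]=\frac1{(m-1)!}\int_0^\infty h(t)\frac{dt}t\ge\frac{h(rm)}{(m-1)!}\int_0^\infty s^{m-1}e^{-m(s^2-1)/2}\,ds=\frac{h(rm)\,\sigma(m/2)}{m!}.$$

The last expression equals $\frac{\sigma(m/2)}{\sigma(m)}e^{-m(r-1-\ln r)}f(rm)$. The Stirling ratio $\sigma(n)/\sqrt{2\pi n}$ is decreasing for $n>0$, by Binet's formula. So $\sigma(m/2)/\sigma(m)\ge2^{-1/2}$, which proves (10). □

It remains to prove the two optimality claims. The first uses the standard combination of convex duality and the method of types.

**Proof that the exponents are exact:** Let $\pi_x$ be the Poisson law with mean $x$. For $x>0$ and a finitely supported law $\nu$ on the nonnegative integers, define

$$v(x,\nu)\equiv\left(\nu_0,\ \frac{\nu_1}x,\ \frac1x\sum_jj\nu_j,\ \frac1xD(\nu\|\pi_x)\right),$$

where $D$ is the Kullback-Leibler divergence. Let $\mathcal C\subset\mathbb R^4$ be the convex hull of these vectors. The variational formula $\sup_\nu(\mathrm E_\nu[f]-D(\nu\|\pi_x))=\ln\mathrm E_{\pi_x}[e^f]$ gives

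$$\sup_{v\in\mathcal C}\left(\lambda v_1-\mu v_2+(v_3-1)\ln r-v_4\right)=\psi(\lambda,\mu,r)-1-\ln r.$$

So $J(g,u)$ is the value of the Lagrange dual of the convex problem

$$\text{minimize } v_4\ \text{ over } v\in\mathcal C\ \text{ subject to }\ v_1\ge u,\quad v_2\le g,\quad v_3=1.$$

Likewise $I(\epsilon)$ is the dual value when the two inequalities are replaced by $v_1-v_2\ge\epsilon$.

The law with $\nu_0=1-\eta$ and $\nu_2=\eta$ has $(v_1,v_2,v_3)=(1-\eta,0,2\eta/x)$. By choosing $\eta$ small and adjusting $x$, we see that each problem stays feasible under all small changes of the right sides of its constraints. The optimal value is a nonnegative convex function of those right sides, finite near the given point, and so it is continuous and subdifferentiable there. Hence there is no duality gap. There is thus a point $v\in\mathcal C$ with $v_3=1$ that satisfies the inequalities strictly and has $v_4$ as close as we like to the dual value.

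Write this point as a finite convex combination $\sum_i\theta_iv(x_i,\nu^i)$. Put

$$k_{ij}=\left\lfloor (m-1)\theta_i\nu^i_j/x_i\right\rfloor,\qquad k_i=\sum_jk_{ij}.$$

Let $P$ have, for each $i$, a group of $k_i$ words of probability $x_i/m$. One further word takes the remaining probability, which is at least $1/m$ and is $O(1/m)$.

Consider the event that exactly $k_{ij}$ words of group $i$ have count $j$, for all $i$ and $j$. Since $v_3=1$, this leaves a positive and bounded number of draws for the further word. On this event $M_0=v_1+O(1/m)$ and $G_0=v_2+O(1/m)$, so for large $m$ it is contained in the event being bounded. A count vector with sum $m$ is at least as likely under the multinomial law as under independent Poisson counts with means $mP_w$. The probability of our event is therefore at least a positive constant times

$$\prod_i\left(k_i!\prod_j\frac{\pi_{x_i}(j)^{k_{ij}}}{k_{ij}!}\right)=e^{-mv_4+O(\ln m)},$$

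by Stirling's formula. This matches (8) and (9). □

**Proof that $\sqrt2$ is optimal:** Fix an even $m$, let $P$ be uniform on $k$ words, and let $k\to\infty$. Put $\eta=m/(2k)$. The sample consists of $m/2$ words, each occurring twice, with probability $(1+o(1))(m-1)!!\,k^{-m/2}$. In that case $G_0=0$ and $M_0=1-\eta$.

Take $\lambda=\mu=k/m$ and $r=\sqrt{e\lambda}$. Since $e^{rx}-1-rx\le\frac12r^2x^2e^{rx}$,

$$\psi(\lambda,\lambda,r)\le\lambda+re^{-\lambda}+\sup_{x>0}\frac{r^2x}2e^{-(\lambda-r)x}=\lambda+\frac12+o(1).$$

As $\lambda\eta=1/2$, both $I(1-\eta)$ and $J(\eta^2,1-\eta)$ are at least $\ln r-o(1)$. Any valid prefactor in (8) or (9) is therefore at least

$$(m-1)!!\,k^{-m/2}r^m=(m-1)!!\,(e/m)^{m/2}.$$

This tends to $\sqrt2$ as $m\to\infty$. □

## 5 CONCLUSIONS: EXACT CONSTANTS FOR LEAVE-ONE-OUT ESTIMATION

McAllester and Schapire offered the Good-Turing estimator as a test case for Chernoff-like convergence of leave-one-out estimates. For underestimation of the missing mass, that analogy now holds in a sharp form. Theorem 1 plays the role of Hoeffding's inequality for a biased coin, with $K$ in place of the largest Bernoulli variance $1/4$. Theorem 9 plays the role of the relative entropy form of that inequality.

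Like (1), these results are one-sided. The mirror image of Theorem 1 fails already for $m=1$, where a point mass gives $G_0-M_0=1$, and we have not determined the best constant for overestimation. Our optimality claims also concern the worst case over $P$, and distribution-dependent bounds can be smaller for particular sources. It would be interesting to know whether Lemma 5 has analogues for the mass of the words seen $k$ times, or for leave-one-out estimates of cross entropy.

## A PROOF OF LEMMA 8

All numerical bounds below follow from $0.4263<q<0.4264$. We begin with a lower bound on $H$. We have

$$r-1-\ln r=\frac{q^2\lambda^2}2-\int_0^{q\lambda}\frac{s^2}{1+s}\,ds\le\frac{q^2\lambda^2}2-\frac{q^3\lambda^3}{3r}.$$

Since $K=q+q^2$, it follows that

$$H\ge\frac{\lambda^2}{2r}\left(q+\left(q^2+\tfrac23q^3\right)\lambda\right)\ge\frac{\lambda^2}{2r}(q+0.233\lambda)>0.\tag{11}$$

Now put $y=rx$, $a=\lambda/r$ and $\rho=2a/3$. Then $a\le1/(1+q)<0.702$ and $\rho<0.468$. Expanding $e^{\lambda x}=e^{ay}$ gives

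$$\frac{e^{\lambda x}-1-brx}{xe^{rx}}=\frac{\lambda^2}{2r}\,e^{-y}\left(A+y+\sum_{k\ge2}\frac{2a^{k-1}y^k}{(k+1)!}\right),\qquad A\equiv\frac{2r(\lambda-br)}{\lambda^2}.\tag{12}$$

We must show that (12) is at most $H$. For $k\ge2$ we have $2a^{k-1}/(k+1)\le\rho$, so the sum is at most $\rho(e^y-1-y)$. From $b\ge\lambda-\lambda^2/2+\lambda^3/6-\lambda^4/24$ we obtain

$$\begin{aligned}
A&\le(1+q\lambda)\left(1-2q+\left(q-\tfrac13\right)\lambda+\left(\tfrac1{12}-\tfrac q3\right)\lambda^2+\tfrac q{12}\lambda^3\right)\\
&\le1-2q+0.156\lambda-0.019\lambda^2+0.011\lambda^3+0.016\lambda^4\\
&\le1-2q+\lambda/6.
\end{aligned}$$

Call the last expression $A'$. Then (12) is at most $\lambda^2B/(2r)$, where

$$B\equiv\max_{y\in\mathbb R}\ e^{-y}\left(A'+y+\rho(e^y-1-y)\right)=\rho+(1-\rho)\exp\left(-\frac{1-A'}{1-\rho}\right).$$

Let $d=2q\rho-\lambda/6=(4q/3-r/6)a$. Then $0\le d\le0.402a$, and

$$\frac{1-A'}{1-\rho}=2q+\frac d{1-\rho}.$$

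Using $e^{-2q}=q$, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we find

$$\begin{aligned}
B&\le\rho+q(1-\rho)-qd+\frac{qd^2}{2(1-\rho)}\\
&=q+\frac{q\lambda}6+(1-q-2q^2)\rho+\frac{qd^2}{2(1-\rho)}\\
&\le q+0.072\lambda+0.141a+0.065a^2.
\end{aligned}$$

Finally, $\lambda=a+qa\lambda\ge a+qa^2$, so $0.141a+0.065a^2\le0.16\lambda$. Hence $B\le q+0.232\lambda$, and comparison with (11) proves the lemma. □
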